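# A One-Bin-at-a-Time Algorithm for the Boundary Bin-Pair Selection Problem

Claude

*Autonomous unpublished manuscript*

In the boundary bin-pair selection problem (BBPS problem), two bins are chosen from each of $n$ histograms of length $m$. The chosen bins must sum to at least $T$, and the sum of the bins enclosed by the chosen pairs is to be maximized. Jhong and Wu proved that the problem can be solved in $O(nm^2T)$ time. Their proof uses integer entries, as does ours.

We give a simpler proof, which reads the bins one at a time and asks only whether the current bin is chosen. It neither lists bin pairs nor precomputes their areas, and it gives the better bound $O(nmT)$ for non-negative integer entries. We also show that integrality cannot be dropped unless P = NP.

**Keywords:** boundary bin-pair selection, histogram vectors, dynamic programming, knapsack problem, multiple histogram modification

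## 1. INTRODUCTION

Let $V=(V_1,\dots,V_m)$ be a histogram. A pair of indices $\ell<r$ has *load* $V_\ell+V_r$ and *area* $\sum_{\ell<j<r}V_j$. The BBPS problem asks for one pair in each of $n$ histograms, with total load at least $T$ and with the largest possible total area.

The problem comes from the multiple histograms modification (MHM) method of Li et al. [2] for reversible data hiding. There the entries count pixels, the chosen bins carry the message, and the enclosed bins are left undisturbed. Qi et al. [3] treated a case in which the two indices of a pair are tied to each other.

The main result of Jhong and Wu [1] is an exact $O(nm^2T)$-time algorithm, which improves an earlier bound of $O(nT^2+nm^2T)$. They begin with a recurrence that divides the required load between the last histogram and the others. To evaluate it quickly, they prove that the optimum is monotone in the required load, that an optimal pair may be taken to straddle a peak, and that only certain breakpoints need to be examined.

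The simplest earlier route that we know goes through the multiple-choice knapsack problem. One lists the $\binom m2$ pairs of each histogram, computes their loads and areas, and runs the standard dynamic program, which maximizes over one such list for each table entry [4], [5, Chapter 11]. With prefix sums for the areas, this also takes $O(nm^2T)$ time. Shen, Zheng and Li [6] select expansion bins by a dynamic program of this kind. Recent multiple-choice knapsack algorithms for small weight ranges [7, 8] likewise start from explicit lists, and they need further machinery.

In this paper we dispense with the lists. Whether an unchosen bin contributes to the area depends only on how many bins to its left have been chosen, and this number is 0, 1 or 2. Once we record it, each step is the take-or-leave decision of the ordinary 0-1 knapsack problem. The proof therefore consists of one distinction between two cases, and for non-negative integer entries the running time falls to $O(nmT)$. Compared with [1], all four lemmas and the splitting of the load disappear. Compared with the multiple-choice argument, which is already short, we remove the enumeration of pairs, the computation of their areas and the inner maximization.

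The tools are classical. The take-or-leave recurrence is Bellman's [9]. Remembering whether an interval is currently open is the idea of Kadane's maximum-subarray scan [10], and our table can be viewed as a constrained-path computation in the sense of Joksch [11]. Our contribution is to apply these ideas to single bins of the BBPS problem. The proof, in Section 3, relies on no cited result.

## 2. Boundary Bin-Pair Selection Problem

Let $n,T\ge1$ and $m\ge2$ be integers. Additions, subtractions, comparisons and array accesses have unit cost. The maximum of an empty set is $-\infty$, and $x^+$ denotes $\max\{x,0\}$.

**Problem.** (BBPS Problem) The input consists of $T$ and vectors $V^1,\dots,V^n\in\mathbb Z_{\ge0}^m$. A *selection* is a sequence $\langle(\ell_i,r_i):1\le i\le n\rangle$ with $1\le\ell_i<r_i\le m$. Find a selection that maximizes

$$\sum_{i=1}^n\ \sum_{\ell_i<j<r_i}V^i_j\qquad\text{subject to}\qquad\sum_{i=1}^n\left(V^i_{\ell_i}+V^i_{r_i}\right)\ge T,$$

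or report that no selection satisfies the constraint.

The formulation in [1] permits real entries, but the proof of Theorem 1 there takes sums of boundary bins to be integers. We state this assumption explicitly. It holds for histograms of pixel counts, and Section 4.2 shows why it is needed.

## 3. A Scanning Algorithm for the BBPS Problem

We regard choosing a pair as marking two bins. Let $1\le i\le n$, $0\le j\le m$ and $c\in\{0,1,2\}$, and suppose that we have read $V^1,\dots,V^{i-1}$ and the first $j$ bins of $V^i$. An *$(i,j,c)$-marking* marks two bins in each of $V^1,\dots,V^{i-1}$ and $c$ of the first $j$ bins of $V^i$.

- Its *load* is the sum of the marked bins.
- Its *area* is the sum of the unmarked bins read so far that have exactly one mark to their left in their own vector.

For $u\ge0$, define

$$D_c[i,j,u]=\text{the largest area of an $(i,j,c)$-marking whose load is at least $u$.}$$

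The $(n,m,2)$-markings are exactly the selections, with the same loads and areas. Hence the optimum of the BBPS problem is $D_2[n,m,T]$.

When $j=0$, no bin of $V^i$ has been read, so the definition gives

$$D_1[i,0,u]=D_2[i,0,u]=-\infty,\qquad
D_0[i,0,u]=\begin{cases}D_2[i-1,m,u]&\text{if } i>1,\\ 0&\text{if } i=1,\ u=0,\\ -\infty&\text{if } i=1,\ u>0.\end{cases}\tag{1}$$

The other entries obey the following recurrence.

**Theorem 1.** *Let $j\ge1$ and $v=V^i_j$. Then*

$$\begin{aligned}
D_0[i,j,u]&=D_0[i,j-1,u],\\
D_1[i,j,u]&=\max\{\,D_1[i,j-1,u]+v,\ \ D_0[i,j-1,(u-v)^+]\,\},\\
D_2[i,j,u]&=\max\{\,D_2[i,j-1,u],\ \ D_1[i,j-1,(u-v)^+]\,\}.
\end{aligned}\tag{2}$$

**Proof.** The last bin $V^i_j$ of an $(i,j,c)$-marking is either unmarked or marked. In both cases it has no effect on the contributions of earlier bins.

The markings in which it is unmarked are exactly the $(i,j-1,c)$-markings extended by an unmarked bin. This extension preserves the load. It adds $v$ to the area if $c=1$, and nothing otherwise.

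The markings in which it is marked exist only for $c\ge1$, and they are exactly the $(i,j-1,c-1)$-markings extended by a marked bin. This extension preserves the area and adds $v$ to the load. Since loads are non-negative, the new load is at least $u$ if and only if the old load is at least $(u-v)^+$.

Taking the largest area in each case gives (2). $\square$

The algorithm simply evaluates these equations.

**Scan-BBPS** with input $V^1,\dots,V^n\in\mathbb Z_{\ge0}^m$ and $T$:

1. For $i=1,\dots,n$, and within this for $j=0,\dots,m$, compute $D_c[i,j,u]$ for all $c\in\{0,1,2\}$ and $u\in\{0,\dots,T\}$ by (1) and (2).
2. If $D_2[n,m,T]=-\infty$, report that the instance is infeasible.
3. Otherwise trace back from $D_2[n,m,T]$ to $D_0[1,0,0]$, always moving to a term of (1) or (2) that attains the current value. Mark $V^i_j$ whenever the second term of a maximum in (2) is used. Output the marked bins.

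**Theorem 2.** (Main Theorem) *For non-negative integer entries, **Scan-BBPS** solves the BBPS problem in $O(nmT)$ time.*

**Proof.** Because the entries are non-negative integers, $(u-v)^+$ lies in $\{0,\dots,T\}$ whenever $u$ does. Thus each of the $3n(m+1)(T+1)$ table entries is computed in constant time from earlier ones, and it is correct by (1) and Theorem 1.

The trace in Step 3 has $O(nm)$ steps and visits only finite entries, so it ends at $D_0[1,0,0]$. Reading it from that end, start with the empty marking and apply the extensions in the proof of Theorem 1. At each entry $D_c[i,j,u]$ on the trace we then hold a marking with that area and with load at least $u$. The last of these markings is an optimal selection. $\square$

**Remark 1.** Like **Improved-BBPS** in [1], the algorithm finds the optimum for every threshold $u\in\{0,\dots,T\}$ at once, namely $D_2[n,m,u]$.

**Remark 2.** We take $O(nm^2T)$ from the introduction and Remark 4 of [1], whose abstract omits the factor $n$. Remark 2 of [1] prints a term $nmT$. However, that term stands for $T$ times the number of pairs straddling the peaks, which has order $nm^2T$ when the peaks are central.

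## 4. Related Statements

Nothing in this section is needed for Theorem 2.

### 4.1 The restricted problem and the splitting recurrence

For completeness we prove two further statements of [1]. Both arguments are standard.

In the *restricted BBPS problem*, the pair chosen in $V^i$ must have the form $(t,f_i(t))$ for a given function $f_i$. So it comes from a given list $\Delta_i$ of at most $m$ pairs $\ell<r$. These lists are short enough for the usual multiple-choice recurrence [4].

**Proposition 1.** *For non-negative integer entries, the restricted BBPS problem can be solved in $O(nmT)$ time.*

**Proof.** Compute the prefix sums $S^i_j=V^i_1+\dots+V^i_j$. Let $R[i,u]$ be the optimum for the first $i$ vectors with threshold $u$, where $R[0,0]=0$ and $R[0,u]=-\infty$ for $u>0$. Distinguishing the choices of the last pair gives

$$R[i,u]=\max_{(\ell,r)\in\Delta_i}\left\{S^i_{r-1}-S^i_\ell+R\big[i-1,(u-V^i_\ell-V^i_r)^+\big]\right\}.$$

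There are $O(nT)$ entries, each costing $O(m)$, and tracing back recovers the pairs. $\square$

Next, let $B[s,t,u]$ be the optimum of the BBPS problem on $V^s,\dots,V^t$ with threshold $u$. The following identity is the recursive step in Theorem 1 of [1].

**Proposition 2.** *For non-negative integer entries, $s<t$ and an integer $u\ge0$,*

$$B[s,t,u]=\max_{k\in\{0,\dots,u\}}\big(B[s,t-1,k]+B[t,t,u-k]\big).$$

**Proof.** Joining selections that meet the thresholds $k$ and $u-k$ gives one that meets $u$, which proves "$\ge$". Conversely, take any selection of load at least $u$. Let $L$ be its load on $V^s,\dots,V^{t-1}$, and put $k=\min\{L,u\}$. Its two parts meet the thresholds $k$ and $u-k$, so its area is at most the right-hand side. $\square$

### 4.2 The role of integrality

Theorem 1 and its proof hold for non-negative real entries and real $u\ge0$. Integrality serves only to bound the size of the table. Without it, a bound such as $O(nm^2T)$ is not to be expected.

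**Proposition 3.** *With non-negative rational entries written in binary, the BBPS problem is NP-hard even for $m=3$ and $T=1$.*

**Proof.** The Subset Sum problem asks, for positive integers $a_1,\dots,a_n,b$, whether some $I\subseteq\{1,\dots,n\}$ has $a(I):=\sum_{i\in I}a_i=b$. It is NP-complete [12, Problem SP13].

Put $A=a_1+\dots+a_n$ and $V^i=(0,a_i,a_i)$. The pairs $(1,2)$, $(1,3)$ and $(2,3)$ have (load, area) equal to $(a_i,0)$, $(a_i,a_i)$ and $(2a_i,0)$, respectively. Suppose a selection uses $(2,3)$ exactly for $i\in I$. Its load is $A+a(I)$. Its area is at most $A-a(I)$, with equality if it uses $(1,3)$ everywhere else.

Hence a selection of load at least $A+b$ and area at least $A-b$ exists if and only if $a(I)=b$ for some $I$. Dividing all entries by $A+b$ makes the load threshold 1. $\square$

Thus, unless P = NP, no algorithm for rational entries runs in time polynomial in $T$ and the input length.

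## 5. CONCLUDING REMARKS

The BBPS problem is stated in terms of pairs, but it can be solved without enumerating them. A counter with three values reduces it to one take-or-leave decision per bin. For non-negative integer entries, this proves the main result of [1] by a single two-case argument and improves its running time by a factor of $m$.

## A. Application to Reversible Data Hiding

The modified MHM problem considered in [1] has the same selections and the same load constraint as the BBPS problem. Its objective is to minimize the sum of the bins *outside* the intervals $[\ell_i,r_i]$. This sum is the total of all bins minus the area and the load, so the task is to maximize area plus load.

Redefine $D_c$ with this objective. The only change in the proof of Theorem 1 is that appending a marked bin now also adds $v$ to the objective. Accordingly, we add $v$ to the second term of each maximum in (2). The proof of Theorem 2 is unchanged. Hence the modified MHM problem, for $n$ non-negative integer histograms of length $m$ and payload $T$, is also solved exactly in $O(nmT)$ time.
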